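# Trading Position Error for Yaw Rate: Sharp Limits for a Hovering Quadrotor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude control on $\mathcal S^2\times\mathcal S^1$ keeps yaw errors from disturbing the position of a quadrotor. It does so by cancelling the yaw that a moving thrust axis generates. We ask how much yaw rate this effect can supply if the vehicle must stay within a distance $\varepsilon$ of its hover point, with a tilt below $90^\circ$. At constant altitude we find the exact answer, which is the yaw rate of a steady coning motion. This holds for every $\varepsilon$ under limits on the angular velocity. It also holds, up to a cone angle of $45^\circ$, for an axisymmetric vehicle with bounded roll and pitch torque and no yaw torque. For small $\varepsilon$ the gains are of order $\varepsilon^{1/3}$ and $\varepsilon^{3/4}$, respectively. When the altitude is free, both formulas remain exact for all sufficiently small $\varepsilon$. For large $\varepsilon$, with rate limits and no thrust limit, pulsed thrust beats steady coning, and we determine the order at which the optimal yaw rate approaches its ceiling.

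## I. Introduction

The position of a quadrotor depends on its attitude only through the thrust axis, and the rotation about this axis is usually the most weakly actuated motion. Many attitude controllers therefore separate the two tasks or give priority to the first [1]–[5]. Kooijman, Schoellig and Antunes [1] describe the attitude by the thrust axis in $\mathcal S^2$ and an angle in $\mathcal S^1$, measured in a parallel-transported frame. Motion of the axis makes this angle drift, and their input transformation cancels the drift. Their motivation is that yaw errors should not cause position errors, especially for vehicles that are slow in yaw.

However, a vehicle that is slow in yaw could make use of the drift. Under a decoupled law, a hovering quadrotor keeps its thrust axis vertical and turns only as fast as its yaw actuator permits. Moving the axis in loops turns it faster, but also moves it away from the hover point. What is the best exchange rate between position error and yaw rate?

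In this paper we answer this question for a fixed position reference, a tolerance $\varepsilon$, and tilts below $\pi/2$. A yaw reference counts as tracked if the unwrapped yaw error stays bounded. Suppose that the tilt rate is limited to $\Omega$ and the body yaw rate to $\Omega_3$. At constant altitude, the supremum of the trackable yaw rates is

$$
\Omega_3+\Omega\tan\frac{\theta_0}{2},\qquad\text{where}\quad \tan\theta_0\sin^2\theta_0=\frac{\varepsilon\Omega^2}{g}.
$$

A small extra yaw rate $H$ thus costs a position error of about $8gH^3/\Omega^5$. For $\Omega=10$ rad/s, an extra $1$ rad/s costs less than $0.8$ mm. We obtain a similar formula for an axisymmetric vehicle without yaw torque, for cone angles up to $\pi/4$. The upper bounds apply even to controllers that know the future, and a causal law approaches them.

The problem is harder with free altitude, because the thrust can then be modulated in step with the tilt. We prove that this gives no gain at all when $\varepsilon$ is below a threshold, which we do not compute. In the rate-limited case, and without a thrust limit, it gives a strict gain for large $\varepsilon$.

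The mechanism itself is the classical coning effect [6]. Such noncommutativity effects have long been used to reorient spacecraft with two inputs [7], [8], and circles are known to be optimal for the nonholonomic integrator [9]. These problems have no position constraint. The closest work we know is the wriggle-steering of Fuller, Whitney and Wood [10], in which a flapping-wing robot changes heading through roll and pitch oscillations. Small steady circles also occur in relaxed hovering [11]. To our knowledge, no earlier work gives a sharp bound on the yaw rate over all motions within a position tolerance. Our upper bounds use dissipation inequalities, a standard way to prove that steady operation is optimal on average [12]. The storage functions are nonlinear versions of the integrations by parts behind the classical inequalities between derivatives [13].

Section II states the problem. Sections III and IV treat constant and free altitude, respectively. Section V gives numerical values, and Section VI concludes.

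## II. Problem formulation

We use the model of [1]. Let $e_3$ point along gravity, and let $R=[r_1\ r_2\ r_3]\in\mathcal{SO}(3)$ be the attitude. For a constant reference $\bar p$, the position error $\tilde p=\bar p-p$ satisfies

$$
\ddot{\tilde p}=\frac Tm r_3-ge_3,\qquad \dot R=RS(\omega). \tag{1}
$$

Here $T\ge0$ is the thrust, $\omega$ is the body angular velocity, and $S(\omega)y=\omega\times y$.

### A. Yaw angle and actuator limits

Write $r_3=(\sin\theta\cos\varphi,\sin\theta\sin\varphi,\cos\theta)$, and let $R_y,R_z$ be the elementary rotations. Parallel transport along the geodesic from $e_3$ to $r_3$ is given by $R_z(\varphi)R_y(\theta)R_z(-\varphi)$. The $\mathcal S^1$ coordinate of [1] is therefore the angle $\psi$ in

$$
R=R_z(\varphi)R_y(\theta)R_z(\psi-\varphi).
$$

We lift $\psi$ continuously to $\mathbb R$. Differentiation gives

$$
\dot\psi=\omega_3+H,\qquad H:=(1-\cos\theta)\dot\varphi=\frac{e_3^\top(r_3\times\dot r_3)}{1+e_3^\top r_3}. \tag{2}
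$$

The term $H$ is the drift that is cancelled in [1]. We consider two sets of actuator limits.

*Rate model.* The input $\omega$ satisfies $\omega_1^2+\omega_2^2\le\Omega^2$ and $|\omega_3|\le\Omega_3$, where $\Omega>0$ and $\Omega_3\ge0$. The first condition is equivalent to $\|\dot r_3\|\le\Omega$.

*Torque model.* The input is the torque $\tau$ in $\mathcal I\dot\omega=-S(\omega)\mathcal I\omega+\tau$, with $\mathcal I=\operatorname{diag}(I_1,I_1,I_3)$. It satisfies $\|(\tau_1,\tau_2)\|\le I_1\alpha$ and $\tau_3=0$. Starting from rest we have $\omega_3\equiv0$, and

$$
\ddot r_3=a-\|\dot r_3\|^2r_3,\qquad a:=\dot\omega_2r_1-\dot\omega_1r_2,\qquad \|a\|\le\alpha. \tag{3}
$$

For this model we set $\Omega_3:=0$.

### B. Yaw tracking problem

A motion is *admissible* if:

- it starts in hover, with $\tilde p=\dot{\tilde p}=0$, $r_3=e_3$ and, in the torque model, $\omega=0$;
- its inputs are measurable and obey the actuator limits;
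- its thrust is bounded, by a constant that may depend on the motion;
- it satisfies $\theta<\pi/2$ and $\|\tilde p\|\le\varepsilon$ at all times.

We extend each motion by hovering for $t<0$. A motion is *level* if $e_3^\top\tilde p\equiv0$.

A rate $\nu\ge0$ is *sustainable* if, for every $\nu$-Lipschitz reference $\bar\psi:[0,\infty)\to\mathbb R$, some admissible motion keeps $\bar\psi-\psi$ bounded. Let $\nu^*(\varepsilon)$ be the supremum of the sustainable rates. Let $\nu_{\rm lev}(\varepsilon)\le\nu^*(\varepsilon)$ be the supremum when only level motions are allowed. Our problem is to find these two functions. For comparison, a decoupled law that keeps $r_3\equiv e_3$ sustains at most $\Omega_3$.

*Remark 1:* In [1], yaw is also measured by the horizontal projection of $r_1$. For $\theta<\pi/2$,

$$
r_1^\top(\cos\psi,\sin\psi,0)=\cos\theta\cos^2(\psi-\varphi)+\sin^2(\psi-\varphi)>0 .
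$$

The two yaw angles thus differ by less than $\pi/2$, and they define the same sustainable rates.

## III. Yaw tracking at constant altitude

Section III-A introduces the candidate motion, Section III-B turns it into a control law, and Section III-C proves its optimality.

### A. Steady coning

Let $\theta$ be constant, $\varphi=ft$ and $T=mg/\cos\theta$. Then (1) has a level solution on a circle of radius $g\tan\theta/f^2$. Along it,

$$
\|\dot r_3\|=f\sin\theta,\qquad \|a\|=f^2\sin\theta\cos\theta,\qquad H=f(1-\cos\theta). \tag{4}
$$

From now on, $\theta_0$ and $f>0$ denote the values for which this circle has radius $\varepsilon$ and saturates the tilt actuator. Thus $\varepsilon f^2=g\tan\theta_0$, and either $f\sin\theta_0=\Omega$ or $f^2\sin\theta_0\cos\theta_0=\alpha$. With $H_0:=f(1-\cos\theta_0)$, this gives

$$
\begin{aligned}
&\text{rate model:}&\varepsilon&=\frac g{\Omega^2}\tan\theta_0\sin^2\theta_0,&H_0&=\Omega\tan\frac{\theta_0}2,\\
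&\text{torque model:}&\varepsilon&=\frac g\alpha\sin^2\theta_0,&H_0&=\sqrt{\alpha\tan\theta_0}\,\tan\frac{\theta_0}2 .
\end{aligned} \tag{5}
$$

In the rate model every $\varepsilon>0$ determines a unique $\theta_0\in(0,\pi/2)$. In the torque model we assume throughout that $\varepsilon\le g/(2\alpha)$, that is, $\theta_0\le\pi/4$.

### B. Control law

A *burst* is an admissible motion on an interval $[0,\Delta]$ that also ends in hover at $\bar p$.

**Lemma 1.** *If $H$ has mean value $H_1\ge0$ over a burst, then $\nu=\Omega_3+H_1$ is sustained by a causal law. If the burst is level, so are the resulting motions.*

*Proof:* The path $(\tilde p,r_3)$ of the burst can be flown from any initial yaw by taking $\omega_1=-r_2^\top\dot r_3$ and $\omega_2=r_1^\top\dot r_3$, as in [1]. In the torque model this corresponds to $\tau_i=I_1\dot\omega_i$ for $i=1,2$. With $\omega_3=\Omega_3$, the burst changes $\psi$ by $\nu\Delta$. Its mirror image in a vertical plane, flown with $\omega_3=-\Omega_3$, changes $\psi$ by $-\nu\Delta$.

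At time $j\Delta$, measure $\tilde\psi_j=\bar\psi-\psi$. Fly the burst if $\tilde\psi_j\ge0$, and its mirror image otherwise. Then

$$
|\tilde\psi_{j+1}|\le\big||\tilde\psi_j|-\nu\Delta\big|+\nu\Delta\le\max\{|\tilde\psi_j|,2\nu\Delta\}.
$$

The variation of the error between these times is uniformly bounded. ∎

**Proposition 1.** *Every $\nu<\Omega_3+H_0$ is sustained in level flight by a causal law with $mg\le T\le mg/\cos\theta_0$.*

*Proof:* Let $\chi:[0,1]\to[0,1)$ be smooth and vanish near both endpoints. Set

$$
\tilde p(t)=-\varepsilon\chi(t/\Delta)(\cos ft,\sin ft,0),\qquad \frac Tm r_3=\ddot{\tilde p}+ge_3 .
$$

The derivatives of $\tilde p$ up to order four differ by $O(1/\Delta)$, uniformly in $t$, from those obtained by freezing $\chi$. The frozen motion is a steady cone of tilt $\theta_\chi=\arctan(\chi\tan\theta_0)<\theta_0$. By (4), it satisfies the actuator limit with a uniform margin. In the torque model this step uses $\theta_0\le\pi/4$.

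For large $\Delta$ we therefore obtain a level burst with $\theta<\theta_0$. As $\Delta\to\infty$, its mean value of $H$ tends to $f\int_0^1(1-\cos\theta_\chi)$. A suitable $\chi$ makes this arbitrarily close to $H_0$, and Lemma 1 applies. ∎

### C. Optimality

We normalize all variables by their values on the steady cone. A prime denotes differentiation with respect to the normalized time $ft$. Let $\eta=\tan\theta_0$ and $C=\cos\theta_0$, and define

$$
\sigma=\frac{\sin\theta}{\sin\theta_0},\quad
\rho=\frac{\tan\theta}{\tan\theta_0},\quad
h=\frac{\tan(\theta/2)}{\tan(\theta_0/2)},\quad
s=\frac{\theta'}{\sin\theta_0},\quad
c=\sigma\varphi',
$$

$$
n=\sigma(\cos\varphi,\sin\varphi),\qquad \xi=\rho(\cos\varphi,\sin\varphi).
$$

The functions $n,\xi,\sigma,\rho$ are locally Lipschitz, and differential relations are understood almost everywhere. On the set where $\theta=0$ we have $\dot r_3=0$ almost everywhere, and there we put $s=c=0$. Then

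$$
H=H_0hc,\qquad \|n'\|^2\le s^2+c^2,\qquad \sigma'=s\cos\theta,\qquad \rho'=\frac{Cs}{\cos^2\theta}. \tag{6}
$$

Write $\tilde p=\varepsilon(x,z/\eta)$ with $x\in\mathbb R^2$, and let $u=T\cos\theta/(mg)\ge0$. The dynamics and the position constraint become

$$
x''=u\xi,\qquad z''=u-1,\qquad \|x\|^2+z^2/\eta^2\le1. \tag{7}
$$

In the rate model, $s^2+c^2\le1$. In the torque model, (3) and $|e_3^\top a|\le\alpha\sin\theta$ give

$$
\frac{d^2}{dt^2}(-\ln\cos\theta)\ge\|\dot r_3\|^2-\alpha\tan\theta .
$$

Since $\alpha\tan\theta_0=f^2\sin^2\theta_0$, this reads

$$
F''\ge s^2+c^2-\rho,\qquad F:=-\frac{\ln\cos\theta}{\sin^2\theta_0}. \tag{8}
$$

To treat the two models together, let $\mu=2C^2/(1+2C)$ and

$$
(q,\lambda,\Lambda)=\begin{cases}(1,\ 0,\ 2C+1/C)&\text{in the rate model},\\ (s^2+c^2,\ 1+\mu,\ 2\mu)&\text{in the torque model}.\end{cases}
$$

In both cases $\|n'\|^2\le q$. Terms multiplied by $\lambda$ are omitted in the rate model. Define

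$$
E_0:=2\sigma\rho-\rho-q+\lambda(q-\rho)-\Lambda(hc-1).
$$

**Lemma 2.** *We have*

$$
E_0\ge\frac{C(h-1)^2}{12(1+C)^2}+
\begin{cases}\tfrac12\Lambda h\,\big(s^2+(c-1)^2\big)&\text{in the rate model},\\[2pt] \mu\big(s^2+(c-h)^2\big)&\text{in the torque model}.\end{cases} \tag{9}
$$

*Proof:* For $y=\tan(\theta/2)\in[0,1)$, let

$$
\Phi_k(y):=\tan\theta\,(\sin\theta-k)=\frac{1-k}{1-y}+\frac{1+k}{1+y}-\frac2{1+y^2}.
$$

We claim that $d^2\Phi_k/dy^2\ge11/4$ for $0\le k\le7/8$. This derivative is nonincreasing in $k$, and for $k=7/8$ it equals

$$
\frac1{4(1-y)^3}+\frac{15}{4(1+y)^3}+\frac{4-12y^2}{(1+y^2)^3}.
$$

On $[0,1)$ the first term increases and the other two decrease. Split the interval at $0.4$, $0.5$ and $0.6$. On each piece, evaluate the first term at the left endpoint and the others at the right endpoint. This gives the lower bounds $2.94$, $2.78$, $2.78$ and $3.37$, and proves the claim.

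In the rate model,

$$
E_0=G+\Lambda h(1-c),\qquad G=2\sigma\rho-\rho-1-\Lambda(h-1),
$$

and $s^2+c^2\le1$ gives $2(1-c)\ge s^2+(c-1)^2$. In the torque model,

$$
E_0=G+\mu\big(s^2+(c-h)^2\big),\qquad G=2\sigma\rho-(2+\mu)\rho+\mu(2-h^2).
$$

It remains to bound $G$, viewed as a function of $h$. At $h=1$ we have $\sigma=\rho=1$, $d\sigma/dh=C$ and $d\rho/dh=1/C$. Hence $G=dG/dh=0$ there, in both models.

Up to an affine function of $y$,

$$
G=\frac2{\sin\theta_0\tan\theta_0}\big(\Phi_k(y)-\ell y^2\big).
$$

In the rate model $k=\frac12\sin\theta_0$ and $\ell=0$. In the torque model

$$
k=\sin\theta_0\Big(1+\frac{C^2}{1+2C}\Big)\le\frac1{\sqrt2}+\frac16<\frac78,\qquad
\ell=C\Big(1+\frac{C^2}{1+2C}\Big)\le\frac43 .
$$

Since $y=h\tan(\theta_0/2)$, the claim gives

$$
\frac{d^2G}{dh^2}\ge\frac{2C}{(1+C)^2}\Big(\frac{11}4-\frac83\Big)=\frac{C}{6(1+C)^2}.
$$

Integrating twice from $h=1$ proves (9). ∎

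We can now solve the problem at constant altitude.

**Theorem 1.** *Let $\varepsilon>0$ in the rate model, or $0<\varepsilon\le g/(2\alpha)$ in the torque model. Then, with $H_0$ given by (5),*

$$
\nu_{\rm lev}(\varepsilon)=\Omega_3+H_0 .
$$

*Proof:* The lower bound is Proposition 1. For the upper bound, take a level admissible motion, so that $u=1$. Consider

$$
V=x^\top x'+2n^\top x'+\lambda F'.
$$

By (6)–(8),

$$
\begin{aligned}
V'&=\|x'+n'\|^2-\|n'\|^2+x^\top\xi+2\sigma\rho+\lambda F''\\
&\ge-q-\rho+2\sigma\rho+\lambda(q-\rho)=E_0+\Lambda(hc-1).
\end{aligned}
$$

Lemma 2 then yields

$$
V'\ge\Lambda\,(H/H_0-1). \tag{10}
$$

The thrust $T=mg/\cos\theta$ is bounded, so $F$ and $x''$ are bounded. Since $x$ is bounded, so is $x'$. Thus $V$ is a bounded function plus the derivative of a bounded function, and it is bounded above along some sequence of times tending to infinity. Integrating (10) gives

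$$
\liminf_{t\to\infty}\frac1t\int_0^tH\le H_0 .
$$

If the motion tracks $\bar\psi(t)=\nu t$ with bounded error, then (2) implies $\nu\le\Omega_3+H_0$. ∎

## IV. Yaw tracking with free altitude

We now allow $u$ in (7) to be any nonnegative bounded function. Even when the altitude varies very little, $u$ need not be close to $1$, since the thrust can be delivered in short pulses. The storage function must therefore change. Section IV-A derives bounds on the state, and Sections IV-B and IV-C treat small and large tolerances.

### A. Bounds on the state

**Lemma 3.** *If $\theta_0$ is sufficiently small, every admissible motion of either model satisfies*

$$
\theta\le40\theta_0,\qquad q\le200,\qquad |z|\le\eta,\qquad |z'|\le2\sqrt\eta. \tag{11}
$$

*Proof:* The bound on $z$ is part of (7). Since $z''\ge-1$, a step $d$ of either sign in normalized time changes $z$ by at least $z'd-d^2/2$. This quantity is therefore at most $2\eta$. Taking $d=\pm2\sqrt\eta$ bounds $z'$.

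Next we show, in physical time, that

$$
\|\dot r_3\|\le\Sigma\ \text{ on }[t-d,t+d]\quad\text{and}\quad g\Sigma d^3>2\pi\varepsilon
\quad\Longrightarrow\quad\theta(t)<2\Sigma d. \tag{12}
$$

Suppose that $\theta_1:=\theta(t)\ge2\Sigma d$. Let $e$ be the unit vector with azimuth $\varphi(t)$ at the angle $\pi/2+\theta_1/2$ from $e_3$. Then $e^\top r_3\ge0$ on the whole interval, so

$$
e^\top\ddot{\tilde p}\ge g\sin(\theta_1/2)\ge2g\Sigma d/\pi .
$$

It follows that

$$
4\varepsilon\ge e^\top\big(\tilde p(t+d)-2\tilde p(t)+\tilde p(t-d)\big)\ge2g\Sigma d^3/\pi,
$$

which contradicts the hypothesis.

In the rate model, take $\Sigma=\Omega$ and $d=2(\varepsilon/(g\Omega))^{1/3}$. Then (12) gives $\theta<4\tan\theta_0$, and $q=1$ by definition.

In the torque model, choose units with $g=\alpha=1$. Then $\varepsilon\le\theta_0^2$ and $\|\dot r_3\|$ is $1$-Lipschitz. Let $\kappa=\sqrt{200\theta_0}$, and assume $\kappa\le1/2$. Suppose that $\|\dot r_3\|$ first reaches $\kappa$ at time $t_1$. Up to time $t_1+\kappa$ we then have $\|\dot r_3\|\le2\kappa$ and $\|\ddot r_3\|\le2$.

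Apply (12) with $\Sigma=2\kappa$ and $d=\kappa/20$, for which $\Sigma d^3=10\theta_0^2$. It gives $\theta<\kappa^2/5$ at both times $t_1\pm\kappa/2$. However, Taylor's formula gives

$$
\|r_3(t_1+\kappa/2)-r_3(t_1-\kappa/2)\|\ge\kappa^2-\kappa^2/2>2\kappa^2/5,
$$

a contradiction. Hence $\|\dot r_3\|<\kappa$ at all times, and $q=\|\dot r_3\|^2/\tan\theta_0\le200$. The same application of (12) now gives $\theta<\kappa^2/5=40\theta_0$ at all times. ∎

### B. Small tolerances

**Theorem 2.** *There is an absolute constant $\theta_*>0$ such that, in both models,*

$$
\nu^*(\varepsilon)=\Omega_3+H_0\qquad\text{whenever }\theta_0\le\theta_* .
$$

*In particular, as $\varepsilon\to0$, the gain $\nu^*(\varepsilon)-\Omega_3$ is asymptotic to $\frac12(\varepsilon\Omega^5/g)^{1/3}$ in the rate model and to $\frac12(\varepsilon^3\alpha^5/g^3)^{1/4}$ in the torque model.*

*Proof:* Only the upper bound needs proof. Let $b=1-Kz^2$, where the absolute constant $K$ is fixed below. If $\eta$ is so small that $2K\eta^2\le1$, then (7) gives

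$$
\|x\|\le1-\frac{z^2}{2\eta^2}\le b .
$$

Consider the storage function

$$
V=\big(x^\top x'+b\rho z'\big)+2(1-z)\big(n^\top x'-\sigma\rho z'\big)+\lambda F' . \tag{13}
$$

The two brackets are chosen so that the thrust has a favorable sign in the derivative of the first and cancels in the derivative of the second:

$$
\begin{aligned}
(x^\top x'+b\rho z')'&=\|x'\|^2+u\,(x^\top\xi+b\rho)-b\rho+b\rho'z'-2Kz\rho z'^2,\\
(n^\top x'-\sigma\rho z')'&=n'^\top x'+\sigma\rho-(\sigma\rho)'z' .
\end{aligned}
$$

Indeed, $u(x^\top\xi+b\rho)\ge0$. The terms of $V'$ that contain $x'$ satisfy

$$
\begin{aligned}
\|x'\|^2+2x'^\top\big((1-z)n'-z'n\big)&\ge-\|(1-z)n'-z'n\|^2\\
&\ge-(1-z)^2q+2(1-z)\sigma\sigma'z'-\sigma^2z'^2 .
\end{aligned}
$$

Collecting terms and using (6) and (8), we obtain $V'\ge\Lambda(hc-1)+E$, where

$$
E=E_0+2z(q-\sigma\rho)+(K\rho-q)z^2+Az'^2+Bsz', \tag{14}
$$

$$
\begin{aligned}
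A&=2\sigma\rho-\sigma^2-2Kz\rho,\\
B&=\big(b-2(1-z)\sigma\big)\frac C{\cos^2\theta}+2(1-z)(\sigma-\rho)\cos\theta .
\end{aligned}
$$

We show that $E\ge0$ for small $\theta_0$. By (11), the variables $h,s,c$ are bounded by absolute constants. As functions of $h$, both $\sigma$ and $\rho$ are uniformly Lipschitz and equal $1$ at $h=1$. Both converge uniformly to $h$ as $\theta_0\to0$.

*Case 1: $|h-1|\le1/4$.* Let $D=\big((h-1)^2+(c-1)^2\big)^{1/2}$. For small $\theta_0$ we have $\rho\ge1/2$ and $\mu\ge1/2$. In the rate model, $\Lambda\ge2\sqrt2$. Lemma 2 and the preceding observations give absolute constants $\gamma,L>0$, independent of $K$, such that

$$
E_0\ge\tfrac12s^2+\gamma D^2,\qquad |q-\sigma\rho|\le L(D+|s|).
$$

By Young's inequality,

$$
2|z|\,|q-\sigma\rho|\le\gamma D^2+\tfrac18s^2+L^2(8+1/\gamma)z^2 .
$$

Fix $K=2\big(200+L^2(8+1/\gamma)\big)$. Then (14) gives

$$
E\ge\tfrac38s^2+Bsz'+Az'^2 .
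$$

As $\theta_0\to0$, we have $A\to h^2$ and $B\to1-2h$ uniformly, because $|z|\le\eta$. On $[3/4,5/4]$ we have $(1-2h)^2<\frac32h^2$. The quadratic form is therefore positive definite for small $\theta_0$.

*Case 2: $|h-1|>1/4$.* Lemma 2 bounds $E_0$ below by a positive absolute constant. Since $K$ is now fixed, (11) and (14) give $E-E_0=O(\sqrt\eta)$ uniformly. Hence $E\ge0$ for small $\theta_0$.

Thus (10) holds for the function (13). By (11) and the boundedness of the thrust, $V-\lambda F'$ and $F$ are bounded. The proof ends as that of Theorem 1, and the asymptotic expressions follow from (5). ∎

*Remark 2:* The upper bounds use no particular thrust limit, and Proposition 1 needs only $mg\le T\le mg/\cos\theta_0$. Theorems 1 and 2 therefore remain valid if the thrust is restricted to any interval that contains this range.

### C. Large tolerances

In the rate model $H\le\Omega$, so $\Omega_3+\Omega$ is a ceiling for the yaw rate. The next result compares how fast this ceiling is approached with and without altitude changes. Unlike Theorems 1 and 2, it relies on the absence of a fixed thrust limit.

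**Theorem 3.** *In the rate model, let $\hat\varepsilon=\varepsilon\Omega^2/g$. There are absolute constants $k_1,k_2>0$ such that, for all sufficiently large $\hat\varepsilon$,*

$$
k_1\Omega\,\hat\varepsilon^{-3/2}\le\Omega_3+\Omega-\nu^*(\varepsilon)\le k_2\Omega\,\hat\varepsilon^{-3/2}. \tag{15}
$$

*In contrast, $\Omega_3+\Omega-\nu_{\rm lev}(\varepsilon)\sim\Omega/\hat\varepsilon$. Hence $\nu^*(\varepsilon)>\nu_{\rm lev}(\varepsilon)$ for large $\hat\varepsilon$.*

*Proof:* Choose units with $m=g=\Omega=1$, so that $\hat\varepsilon=\varepsilon$. The statement about $\nu_{\rm lev}$ follows from Theorem 1, since $1-\tan(\theta_0/2)\sim\cos\theta_0\sim1/\varepsilon$.

*First inequality.* Let $\varepsilon\ge1$, and let $J$ be a unit interval with midpoint $t_1$. For $|t-t_1|\le1$ we have $r_3(t_1)^\top r_3(t)\ge1/2$. Therefore

$$
4\varepsilon\ge\int_{t_1-1}^{t_1+1}(1-|t-t_1|)\,r_3(t_1)^\top\ddot{\tilde p}\,dt\ge\frac14\int_JT-1,
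$$

and so $\int_JT\le20\varepsilon$.

Put $\zeta=\cos\theta$. From $H\le\tan(\theta/2)(1-\dot\theta^2)^{1/2}$ we obtain $2(1-H)\ge\max\{\zeta,\dot\zeta^2\}$. Hence

$$
\max_J\zeta^{3/2}\le\int_J\Big(\zeta^{3/2}+\tfrac32\zeta^{1/2}|\dot\zeta|\Big)\le5\int_J(1-H).
$$

The vertical velocity is bounded, so $\int_0^NT\zeta=N+O(1)$. Summing over $N$ unit intervals and using Jensen's inequality gives

$$
1+O(1/N)\le20\varepsilon\Big(\frac5N\int_0^N(1-H)\Big)^{2/3}.
$$

Together with (2), this proves the first inequality with $k_1=20^{-3/2}/5$.

*Second inequality.* Let $\delta=7/\varepsilon$. Consider the path of the thrust axis given by

$$
\theta=\frac\pi2-\beta(\varphi),\qquad
\beta(\varphi)=\delta^{3/2}+\max\big\{0,\sqrt\delta-\operatorname{dist}(\varphi,\pi\mathbb Z)\big\}^2 .
$$

The integrals of $\beta$ and $(d\beta/d\varphi)^2$ over $[0,\pi]$ are $O(\delta^{3/2})$. At unit speed, a half turn thus takes time at most $\pi+O(\delta^{3/2})$, and it yields

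$$
\int H\,dt=\int_0^\pi(1-\sin\beta)\,d\varphi=\pi-O(\delta^{3/2}).
$$

Define a *hop* as follows. Starting at rest, apply a constant thrust for a time $\delta^{3/2}$ with the axis fixed at $\varphi=0$. Make the half turn with zero thrust. Then apply the same pulse with the axis fixed at $\varphi=\pi$. If $P\le\pi+O(\delta^{3/2})$ is the total duration, choose the thrust so that each pulse has vertical impulse $P/2$.

The vertical acceleration has zero mean and is symmetric about the middle of the hop. The two horizontal impulses are opposite. The hop therefore ends at rest at its initial altitude. Its vertical excursion is $O(1)$, and for small $\delta$ its horizontal excursion is at most

$$
\tfrac12P^2\cot\beta(0)\le5/\delta=5\varepsilon/7 .
$$

The next hop, from $\varphi=\pi$ to $2\pi$, returns to the starting point.

To enter this cycle from hover, apply a vertical pulse of unit duration that produces the upward speed $\pi/2-\beta(0)$. Then cut the thrust and tilt at unit speed along the meridian $\varphi=0$. The vehicle reaches the required tilt at rest, at a height $O(1)$. The time reversal of this maneuver returns it to hover.

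For large $\varepsilon$, the entry, $2N$ hops and the exit form a burst. As $N\to\infty$, its mean value of $H$ tends to a limit that is at least $1-O(\delta^{3/2})$. Lemma 1 completes the proof. ∎

## V. Numerical example

Table I evaluates (5) for $g=9.81\ \mathrm{m/s^2}$, with $\Omega=6$ rad/s in the rate model and $\alpha=100\ \mathrm{rad/s^2}$ in the torque model. By Theorem 1, these are the exact limits at constant altitude. We do not claim that these cone angles lie below the constant $\theta_*$ of Theorem 2, for which our proof gives only a very conservative value.

**Table I.** Position tolerance and yaw rate gained.

| $\theta_0$ | Thrust above hover | Rate model: $\varepsilon$ | Rate model: $H_0$ | Torque model: $\varepsilon$ | Torque model: $H_0$ |
|---|---|---|---|---|---|
| $10^\circ$ | 1.5% | 1.4 mm | 0.52 rad/s | 3.0 mm | 0.37 rad/s |
| $20^\circ$ | 6.4% | 11.6 mm | 1.06 rad/s | 11.5 mm | 1.06 rad/s |
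| $30^\circ$ | 15.5% | 39.3 mm | 1.61 rad/s | 24.5 mm | 2.04 rad/s |

In this example, a vehicle with no yaw torque can turn at $60^\circ$ per second on average while staying within $12$ mm of its hover point. Under exact decoupling it cannot turn at all.

## VI. Conclusion

We determined how much yaw rate a hovering quadrotor can obtain from the drift term of the $\mathcal S^2\times\mathcal S^1$ parameterization. At constant altitude, steady coning gives the exact limit for every tolerance in the rate model, and up to a cone angle of $45^\circ$ in the torque model. With free altitude, it gives the exact limit for sufficiently small tolerances. In the rate model without a thrust limit, it ceases to be optimal for large tolerances. The tolerance at which this first happens remains open, as does the torque model beyond $45^\circ$. The control law is designed for the nominal model, and the effects of drag, rotor dynamics and disturbances remain to be studied.
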